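\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsbsy,amsmath,amsfonts,amssymb}

\newcommand{\tr}{{\rm tr}}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\hl}{\hat{\boldsymbol\lambda}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bk}{{\boldsymbol\kappa}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{\bar{\boldsymbol Y}}
\newcommand{\mean}[1]{\langle{#1}\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Worst-case estimation of quantum finite mixtures\\ with local and collective measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well a mixture of $M$ known quantum states with unknown weights can be estimated from $N$ copies, when at most $k$ copies are measured jointly. We consider the worst case over weights and components, and all bounds hold up to absolute constants, independent of the Hilbert space dimension. The optimal mean square error in trace norm is shown to be $\min\{1,\sqrt{M/N},(M/N)(1+M/k)\}$. Thus a small error $\epsilon$ costs $\min\{M/\epsilon^4,M^2/\epsilon^2\}$ copies with adaptive local measurements, against $M/\epsilon^2$ with collective ones. The rate $\sqrt{M/N}$ is attained by an explicit local strategy. It holds for the excess relative entropy even when the state is not a mixture of the given components. For possibly unidentifiable mixtures that span $m$ dimensions, we find that the optimal infidelity is $\min\{1,m^2/N,m/\sqrt{kN}\}$. When $m$ and $N/m$ are large, the collective rate therefore requires a finite fraction of all the copies to be measured at once. For $M$-component mixtures we determine the infidelity at $k=1$ and $k=N$, and give bounds in between.
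\end{abstract}

\maketitle

\section{Introduction}

Imagine a source that emits signals from a known alphabet of states $\rho_1,\dots,\rho_M$, at frequencies that the receiver does not know. Each signal arrives in the state
\be
\rho_\bl=\sum_{r=1}^M\lambda_r\rho_r ,
\label{mix}
\ee
and after collecting $N$ of them the receiver must propose weights $\hl$ that describe the source accurately. The components may overlap, be linearly dependent, and live in a space whose dimension far exceeds $N$. We would like to know how large $N$ has to be, and how much is gained by measuring several signals together.

In classical statistics the answer is simple. A mixture of $M$ known densities can be estimated with squared Hellinger error of order $M/N$, whatever the densities are~\cite{compton}. The quantum problem was posed by de~Vicente, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{dV}. They showed that the Bayesian error matrix of the weights satisfies $\boldsymbol\Delta\ge\boldsymbol\Lambda-\boldsymbol H$, where $\boldsymbol\Lambda$ is the prior covariance and $\boldsymbol H$ the quantum Fisher information of an effective state. They also studied the limit $N\to\infty$ for fixed components, and ended by asking whether collective measurements are needed in general. A constant-factor advantage can be inferred from qubit estimation~\cite{GM,bagan}. The substantial question is how large the advantage can be for given $M$ and $N$, and how many copies must be measured jointly to obtain it.

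The corresponding question for full tomography has recently been settled. In dimension $D$, a trace distance $\epsilon$ costs $D^2/\epsilon^2$ copies with collective measurements~\cite{haah,OW} and $D^3/\epsilon^2$ with local ones~\cite{CHLLS}. Measuring $k\le D^2$ copies at a time saves a factor $\sqrt k$~\cite{CLL,PSW,keskin}; see also~\cite{NZ,PSTW} for low rank and for fidelity. The optimal measurements rest on unitary symmetry, which a general mixture lacks. Results for general models, such as those on the approach to the Holevo bound~\cite{aziz} or on high-precision estimation of observables~\cite{CGZ}, concern accuracies that are fine on a scale set by the model.

In this paper we answer the question for mixtures, in the worst case over the components and up to absolute constants. In trace norm the number of copies needed for a small error $\epsilon$ is of order
\be
N\asymp{M\over\epsilon^2}\,\min\left\{{1\over\epsilon^2},\,1+{M\over k}\right\}.
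\label{copies}
\ee
The first term in the minimum has no counterpart in tomography. It says that at fixed accuracy collective measurements save only a bounded factor, however many components there are. The saving grows as $1/\epsilon^2$ until it saturates at $M$. We also treat unidentifiable mixtures, for which the natural size is the dimension $m$ of the set of states~(\ref{mix}). There we determine the error for every $k$ both in trace norm and in fidelity, and the two behave quite differently. Blocks of $m$ copies suffice for the collective rate in trace norm, whereas in fidelity, for large $m$, the blocks must grow in proportion to $N$. One case is not fully settled: for the fidelity of $M$-component mixtures at intermediate $k$, our upper and lower bounds need not match.

Several of our tools are borrowed. The error of the square-root measurement is known to be at most twice the optimal one~\cite{MLW}, and indeed at most twice the bound $\tr(\boldsymbol\Lambda-\boldsymbol H)$~\cite{ABR}, which goes back to Personick~\cite{personick}. Such measurements have been iterated, and combined with the minimax argument of Harrow and Winter~\cite{HW}, in shadow tomography~\cite{grewal,JHL}. Our local strategy joins the measurement of Beigi and Tomamichel~\cite{BT} to an algorithm from the theory of bandits~\cite{AB}. Our lower bounds follow Gill and Massar~\cite{GM} in bounding the trace of the Fisher information and applying the van Trees inequality. Other sources are credited where they are used.

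In Section~\ref{sec2} we set up the problem and state the results. Section~\ref{sec3} presents the local strategy and Section~\ref{sec4} the strategies that act on blocks of copies. In Section~\ref{sec5} we construct mixtures, identifiable and unidentifiable, that give the lower bounds. We conclude in Section~\ref{sec6}. Three technical steps are left to the appendixes.

\section{Worst-case estimation of finite mixtures}\label{sec2}

\subsection{General framework}

The components $\rho_r$ act on a Hilbert space of arbitrary finite dimension, and $\bl$ ranges over the probability simplex. A {\em $k$-copy strategy} proceeds in rounds. In each round it applies a positive operator-valued measure (POVM) to at most $k$ fresh copies of $\rho_\bl$. The POVM and the number of copies may depend on earlier outcomes and on private randomness. Only classical information passes between rounds, at most $N$ copies are used, and the output is a point $\hl$ of the simplex. We call the strategy {\em local} if $k=1$ and {\em collective} if $k=N$.

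Different weights may give equal or nearly equal states, so an error measured on the weights cannot tend to zero uniformly in the components. We therefore compare $\rho_{\hl}$ with $\rho_\bl$. We use the squared trace norm and the squared Bures distance,
\be
d^2(\rho,\sigma)=2-2\|\sqrt\rho\sqrt\sigma\|_1 ,
\ee
which equals the infidelity within a factor of two. With $S(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$, one has the standard inequalities
\be
\tfrac14\|\rho-\sigma\|_1^2\le d^2(\rho,\sigma)\le S(\rho\|\sigma).
\label{order}
\ee
Writing $\mean{\,\cdot\,}$ for averages, we define
\begin{align}
T_k(M,N)&=\sup_{\{\rho_r\}}\,\inf\,\sup_\bl\,\mean{\|\rho_{\hl}-\rho_\bl\|_1^2},\\
B_k(M,N)&=\sup_{\{\rho_r\}}\,\inf\,\sup_\bl\,\mean{d^2(\rho_{\hl},\rho_\bl)} .
\end{align}
The first supremum is over all sets of $M$ states in all dimensions. The infimum is over $k$-copy strategies, which may depend on the components. We define $T^*_k(m,N)$ and $B^*_k(m,N)$ in the same way, with the first supremum taken over all finite sets of states whose affine hull has dimension at most $m$. Clearly $T_k(M,N)\le T_k^*(M-1,N)$, and likewise for $B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only positive absolute constants.

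\subsection{Main results}

\begin{theorem}\label{th1}
For all $M\ge2$ and $1\le k\le N$,
\begin{align}
T_k(M,N)&\asymp\min\left\{1,\sqrt{M\over N},{M\over N}\Big(1+{M\over k}\Big)\right\},\label{T}\\
B_1(M,N)&\asymp\min\left\{1,\sqrt{M\over N},{M^2\over N}\right\},\label{B1}\\
B_N(M,N)&\asymp\min\left\{1,{M\over N}\right\}.\label{BN}
\end{align}
If $N\ge M$, and $x_c=\min\{\sqrt{N/M},M,(N/k)^c\}$, then
\be
{M\over N}\,x_{1/3}\lesssim B_k(M,N)\lesssim{M\over N}\,x_{1/2}.
\label{Bk}
\ee
The lower bounds hold already for linearly independent components.
\end{theorem}

\begin{theorem}\label{th2}
For all $m\ge1$ and $1\le k\le N$,
\begin{align}
T^*_k(m,N)&\asymp\min\left\{1,{m\over N}\Big(1+{m\over k}\Big)\right\},\label{Ts}\\
B^*_k(m,N)&\asymp\min\left\{1,{m^2\over N},{m\over\sqrt{kN}}\right\}.\label{Bs}
\end{align}
\end{theorem}

The term $\sqrt{M/N}$ comes from a stronger statement, which does not assume that the model~(\ref{mix}) is correct.

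\begin{theorem}\label{th3}
Let $\rho_1,\dots,\rho_M$ be states in finite dimension and let $N\ge8M$. For every state $\rho$, the local strategy of Sec.~\ref{sec3}, applied to $N$ copies of $\rho$, satisfies
\be
\mean{S(\rho\|\rho_{\hl})}\le\min_\bl S(\rho\|\rho_\bl)+9\sqrt{M\over N}.
\label{oracle}
\ee
\end{theorem}

By~(\ref{order}) and~(\ref{B1}), no local strategy improves the order of the last term when $8M\le N\le M^3$.

Theorems~\ref{th1} and~\ref{th2} remain true on separable Hilbert spaces, and so cover continuous variable systems. Indeed, take the channel $\Phi(\rho)=P\rho P+\tr[(\openone-P)\rho]\,|0\rangle\langle0|$, with $P$ a projector of finite rank. We can make $\max_r\|\Phi(\rho_r)-\rho_r\|_1$ as small as we wish. Applying $\Phi$ to each copy and using a strategy for the components $\Phi(\rho_r)$ changes either loss by an arbitrarily small amount, uniformly in $\bl$ and $\hl$.

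\subsection{Reduction to Bayesian estimation}\label{minimax}

Fix the components, $k$, $N$ and one of the two losses. Suppose that for every finitely supported prior on the simplex some $k$-copy strategy has average error at most $R$. Then the optimal worst-case error is also at most $R$.

To see this, take a finite net in the simplex. The vectors of errors at the points of the net form a convex set, since strategies can be chosen at random. If this set missed the open orthant in which all coordinates are below $R+\delta$, a separating hyperplane would give a prior for which every strategy has average error at least $R+\delta$. So for each $\delta>0$ some strategy has error below $R+\delta$ on the whole net. Every strategy is a POVM on $N$ copies, and $\|\rho_\bl^{\otimes N}-\rho_{\bl'}^{\otimes N}\|_1\le N\|\bl-\bl'\|_1$. Since the losses are bounded and uniformly continuous, the errors of all strategies are equicontinuous in $\bl$. Refining the net proves the claim.

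\section{Estimation with local measurements}\label{sec3}

\subsection{The strategy}

We restrict to the support of $\sum_r\rho_r$. If $\rho$ is not supported there, both sides of~(\ref{oracle}) are infinite. Given a current guess $\bmu$ with positive entries, let
\be
G_r=\int_0^\infty ds\,(\rho_\bmu+s)^{-1}\rho_r\,(\rho_\bmu+s)^{-1}.
\ee
This is the derivative of $\ln\rho_\bmu$ with respect to $\mu_r$. Because the directions of differentiation are themselves states, $G_r\ge0$. Moreover $\sum_r\mu_rG_r=\openone$, so $\{\mu_rG_r\}$ is a POVM. It is the measurement of Ref.~\cite{BT} for the ensemble $\{(\mu_r,\rho_r)\}$.

Outcome $r$ has probability $\mu_rg_r$, where $g_r=\tr\rho\,G_r$. The vector $-\bg$ is the gradient at $\bmu$ of the convex function $f(\bl)=\tr\rho(\ln\rho-\ln\rho_\bl)$. Hence
\be
f(\bmu)-f(\bl)\le(\bl-\bmu)\cdot\bg=\bl\cdot\bg-1 .
\label{convex}
\ee
If $\boldsymbol e_r$ denotes the $r$th unit vector, then $\hat\bg=\boldsymbol e_r/\mu_r$ has mean $\bg$. A single copy thus yields an unbiased estimate of the entire gradient, although the $G_r$ need not commute.

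We feed this estimate to mirror descent with the potential $-2\sum_r\sqrt{\mu_r}$ of Ref.~\cite{AB}, whose Bregman divergence is
\be
K(\bnu,\bmu)=\sum_r{(\sqrt{\nu_r}-\sqrt{\mu_r})^2\over\sqrt{\mu_r}} .
\ee
Set $\eta=1/\sqrt N$, and let $\Sigma$ be the part of the simplex where all entries are at least $4\eta^2$. We start from the uniform vector, $\bmu^1=\bu\in\Sigma$. Copy $t$ is measured with the POVM built on $\bmu^t$, and the guess is updated to
\be
\bmu^{t+1}=\arg\max_{\bnu\in\Sigma}\left[\eta\,\bnu\cdot\hat\bg^t-K(\bnu,\bmu^t)\right].
\label{update}
\ee
The final estimate is $\hl=N^{-1}\sum_{t=1}^N\bmu^t$.

\subsection{The error}

Write $\bmu=\bmu^t$ and $\bnu=\bmu^{t+1}$. For every $\bl\in\Sigma$, the first-order optimality condition for~(\ref{update}) reads
\be
\eta(\bl-\bnu)\cdot\hat\bg\le K(\bl,\bmu)-K(\bl,\bnu)-K(\bnu,\bmu).
\label{three}
\ee
Let $r$ be the outcome, and put $a=\sqrt{\mu_r}\ge2\eta$ and $y=\sqrt{\nu_r}-a$. Keeping only the $r$th term of $K$, we find
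\begin{align}
\eta(\bnu-\bmu)\cdot\hat\bg-K(\bnu,\bmu)&\le{\eta(2ay+y^2)\over a^2}-{y^2\over a}\nonumber\\
&\le{2\eta y\over a}-{y^2\over2a}\le{2\eta^2\over a}.
\label{stab}
\end{align}
The average of the last expression over $r$ is
\be
2\eta^2\sum_r\sqrt{\mu_r}\,g_r\le\eta^2\sqrt M\,(1+\bu\cdot\bg),
\label{var}
\ee
where we used $2\sqrt{\mu_r}\le\sqrt M\mu_r+1/\sqrt M$ and $\bmu\cdot\bg=1$. Define ${\cal R}(\bl)=\sum_{t=1}^N\mean{\bl\cdot\bg^t-1}$, which is finite because $g_r\le1/\mu_r\le N/4$. Adding~(\ref{three}) and~(\ref{stab}), averaging, and summing over $t$, we obtain
\be
{\cal R}(\bl)\le{K(\bl,\bu)\over\eta}+\eta\sqrt M\,[2N+{\cal R}(\bu)].
\label{self}
\ee

The gradients may be large, but~(\ref{self}) controls them through ${\cal R}$ itself. (A self-bounding argument of this kind is used for classical mixtures in~\cite{softbayes}.) Take first $\bl=\bu$. Since $\eta\sqrt M\le1/2$ and $2N+{\cal R}(\bu)\ge0$, we get ${\cal R}(\bu)\le2N$. Since $K(\bl,\bu)\le2\sqrt M$, it follows that ${\cal R}(\bl)\le6\sqrt{MN}$ on $\Sigma$. By~(\ref{convex}) and the convexity of $f$,
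\be
\mean{f(\hl)}\le f(\bl)+6\sqrt{M/N},\qquad\bl\in\Sigma .
\ee
For an arbitrary $\bl$, put $\delta=4M/N\le1/2$ and $\bl'=(1-\delta)\bl+\delta\bu\in\Sigma$. Then $\rho_{\bl'}\ge(1-\delta)\rho_\bl$, and the operator monotonicity of the logarithm gives
\be
f(\bl')\le f(\bl)-\ln(1-\delta)\le f(\bl)+8M/N .
\ee
As $8M/N\le3\sqrt{M/N}$, Theorem~\ref{th3} is proved. Taking $\rho=\rho_\bl$ and using~(\ref{order}), we conclude that for all $k$, $M$ and $N$
\be
T_k(M,N),\;B_k(M,N)\lesssim\min\{1,\sqrt{M/N}\}.
\label{upsqrt}
\ee
(For $N<8M$ this holds because the losses are bounded.)

\section{Estimation with blocks of copies}\label{sec4}

We now prove the upper bounds of Theorem~\ref{th2}. By Sec.~\ref{minimax} we may assume that the unknown state $\tau=\tau_\alpha$ is drawn from a finite set with known probabilities $\pi_\alpha>0$. Our estimate will always be the posterior mean, which is again a mixture of the given components.

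For a positive operator $\sigma$, not necessarily normalized, and a Hermitian $x$ supported on the support of $\sigma$, the symmetric logarithmic derivative is
\be
L_\sigma(x)=2\int_0^\infty ds\,e^{-s\sigma}x\,e^{-s\sigma}.
\label{sld}
\ee
It solves $(\sigma L+L\sigma)/2=x$ and defines the inner product $(x,y)_\sigma=\tr\,xL_\sigma(y)$, with $\|x\|_\sigma^2=\tr\,\sigma L_\sigma(x)^2$. For Hermitian $A$ we have $\tr Ax={\rm Re}\,\tr\,\sigma L_\sigma(x)A$, so the Cauchy-Schwarz inequality gives
\be
(\tr Ax)^2\le\|x\|_\sigma^2\;\tr\,\sigma A^2 .
\label{CS}
\ee

We first estimate the expectation values of $m$ given observables. Suitable choices of the observables will then yield the two losses.

\begin{lemma}\label{lem1}
Let $X_1,\dots,X_m$ be Hermitian, let $\sigma$ be the prior mean of $\tau$, and put $v=\tr\,\sigma\sum_iX_i^2$ and $w=\|\sum_iX_i^2\|$. Let $1\le k\le N$. For each of the three quantities
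\be
{mv\over N},\qquad{3v\over\sqrt{kN}},\qquad{30w\over N}\Big(1+{m\over k}\Big),
\label{threeb}
\ee
there is a $k$-copy strategy on $N$ copies whose posterior mean $\sigma'$ has error $\sum_i\mean{[\tr(\tau-\sigma')X_i]^2}$ at most that quantity.
\end{lemma}

The posterior mean minimizes the mean square error, so any estimator of the vector $(\tr\,\tau X_i)_i$ provides an upper bound. For the first bound, pick $i$ uniformly for each copy, measure $X_i$, and report $m\boldsymbol e_i$ times the outcome. This estimate is unbiased, and its second moment averages to $mv$ over the prior. The sample mean has error at most $mv/N$. We prove the second bound next, and the third in Appendix~\ref{pointer}.

\subsection{A single block}

Let $\Omega=\sum_\alpha\pi_\alpha\tau_\alpha^{\otimes k}$. By~(\ref{sld}), the operators
\be
E_\chi=\pi_\chi L_\Omega(\tau_\chi^{\otimes k})
\label{povm}
\ee
are positive and add up to the identity on the support of $\Omega$. They form a variant of the square-root measurement. The true label $\alpha$ and the outcome $\chi$ have the joint distribution $\pi_\alpha\pi_\chi(\tau_\alpha^{\otimes k},\tau_\chi^{\otimes k})_\Omega$. This is symmetric, so $\chi$ also has distribution $\pi$.

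Let $\theta_{\alpha i}=\tr(\tau_\alpha-\sigma)X_i$ and $y_i=\sum_\alpha\pi_\alpha\theta_{\alpha i}\tau_\alpha^{\otimes k}$, and define
\be
U=\mean{|\bt_\alpha|^2},\qquad h=\mean{\bt_\alpha\cdot\bt_\chi}=\sum_i\|y_i\|_\Omega^2 .
\ee
These are the traces of the matrices $\boldsymbol\Lambda$ and $\boldsymbol H$ of Ref.~\cite{dV} for the parameters $\bt$. We may assume $U>0$. Consider the observables $A_i=k^{-1}\sum_jX_i^{(j)}-\tr\,\sigma X_i$, where $X_i^{(j)}$ acts on copy $j$. They satisfy
\be
\sum_i\tr A_iy_i=U,\qquad\sum_i\tr\,\Omega A_i^2\le U+{v\over k},
\ee
so~(\ref{CS}) implies $h\ge U^2/(U+v/k)$. This has two consequences. The first, which is essentially known~\cite{MLW,ABR,grewal}, is
\be
\mean{|\bt_\alpha-\bt_\chi|^2}=2(U-h)\le{2v\over k}.
\label{two}
\ee
Note that it holds for all choices of observables at once, since~(\ref{povm}) does not depend on them. The second remains informative when $U\ll v/k$. The estimator $(h/U)\bt_\chi$ has error $U-h^2/U$, so the total posterior variance $U'$ obeys
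\be
\mean{U'}\le U-{U^3\over(U+v/k)^2}.
\label{gain}
\ee

\subsection{Several blocks}

We measure $n=\lfloor N/k\rfloor$ blocks in turn, each with the POVM~(\ref{povm}) of the current posterior. Let $U_t$ and $v_t$ be the values of $U$ and $v$ for the posterior after $t$ blocks. As $v_t$ is linear in the posterior mean, $\mean{v_t}=v$. H\"older's inequality gives
\be
\left\langle{U_t^3\over(U_t+v_t/k)^2}\right\rangle\ge{\mean{U_t}^3\over(\mean{U_t}+v/k)^2}.
\ee
Put $z_t=k\mean{U_t}/v$. By~(\ref{two}) and~(\ref{gain}), $z_t\le z_1\le2$ and
\be
z_{t+1}\le z_t-{z_t^3\over(1+z_t)^2}\le z_t\left(1-{z_t^2\over9}\right).
\ee
Unless the error vanishes, this implies $z_{t+1}^{-2}\ge z_t^{-2}+2/9$, and hence $z_n^{-2}\ge2n/9\ge N/(9k)$. Thus $\mean{U_n}\le3v/\sqrt{kN}$, which is the second bound in~(\ref{threeb}).

\subsection{The error in fidelity}

The Bures distance is not a quadratic form, and its Hessian can vary arbitrarily fast over the set of mixtures. We use instead the following global inequality, proved in Appendix~\ref{bures}. For states $\tau$ and $\sigma'$ supported on the support of a state $\sigma$,
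\be
d^2(\tau,\sigma')\le\|\tau-\sigma'\|_\sigma^2+2\|\tau-\sigma'\|_\sigma\,d(\tau,\sigma).
\label{boot}
\ee

Let $\sigma$ be the mean of the current posterior. The states of positive posterior probability are supported on the support of $\sigma$, and their differences span a real space $W$ of dimension at most $m$. Choose a basis $\{x_i\}$ of $W$ that is orthonormal for $(\cdot,\cdot)_\sigma$, and set $X_i=L_\sigma(x_i)$. Then $v\le m$, and $\|x\|_\sigma^2=\sum_i(\tr\,xX_i)^2$ for $x\in W$. By Lemma~\ref{lem1}, a stage that uses $n$ further copies produces a new posterior mean $\sigma'$ with
\be
\mean{\|\tau-\sigma'\|_\sigma^2}\le e(n)\equiv\min\left\{{m^2\over n},{3m\over\sqrt{n\min(k,n)}}\right\}.
\ee
We run such stages with $n=1,2,4,\dots,2^J$, taking $J$ as large as the $N$ copies allow, so that $2^J>N/4$. Let $R_j$ be the mean squared Bures error after the stage of size $2^j$. From~(\ref{boot}) and the Cauchy-Schwarz inequality,
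\be
R_j\le e(2^j)+2\sqrt{e(2^j)R_{j-1}} .
\ee
If $R_{j-1}\le20\,e(2^j)$, this gives $R_j\le10\,e(2^j)$. The latter is at most $20\,e(2^{j+1})$, because $n\,e(n)$ is nondecreasing. The induction starts, since the initial error is at most $2\le20\,e(1)$. Therefore $R_J\le10\,e(2^J)\le40\,e(N)$, and
\be
B_k^*(m,N)\le40\min\left\{{m^2\over N},{3m\over\sqrt{kN}}\right\}.
\label{upB}
\ee

\subsection{The error in trace norm}

For the trace norm one set of observables serves for all priors. We find it by the determinant argument of optimal design and of Lewis's change of density~\cite{KW,lewis}. Let $W$ now be the span of the differences $\rho_r-\rho_s$. We may take its dimension to be $m$, as our bound increases with $m$. Let $D$ be the Hilbert space dimension. Among the operators $\varsigma=\openone/D+\omega$, with $\omega$ a state, choose one that minimizes the determinant of the Gram matrix of $(\cdot,\cdot)_\varsigma$ in a fixed basis of $W$. The minimum exists by compactness, and the minimizer does not depend on the basis.

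Let $\{x_i\}$ be orthonormal at the minimizer, and $X_i=L_\varsigma(x_i)$. Differentiating the equation that defines $L_\varsigma$ shows that the variation of $\|x_i\|^2_\varsigma$ is $-\tr\,\delta\varsigma\,X_i^2$. The variation of the logarithm of the determinant is thus $-\tr\,\delta\varsigma\sum_iX_i^2$. Minimality gives $\tr(\omega'-\omega)\sum_iX_i^2\le0$ for every state $\omega'$, that is,
\be
w=\tr\,\omega\sum_iX_i^2\le\tr\,\varsigma\sum_iX_i^2=m .
\ee
On the other hand, taking $A={\rm sign}\,x$ in~(\ref{CS}) and using $\tr\,\varsigma=2$, we have $\|x\|_1^2\le2\sum_i(\tr\,xX_i)^2$ for $x\in W$. The third bound of Lemma~\ref{lem1} now yields
\be
T_k^*(m,N)\le{60\,m\over N}\Big(1+{m\over k}\Big).
\label{upT}
\ee
Equations~(\ref{upsqrt}), (\ref{upB}) and~(\ref{upT}), together with the boundedness of the losses, give all the upper bounds in Theorems~\ref{th1} and~\ref{th2}.

\section{Mixtures that are hard to estimate}\label{sec5}

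\subsection{A family of states}

Let $\gamma_1,\dots,\gamma_q$ be traceless anticommuting Hermitian unitaries in dimension $D=2^q$, such as Jordan-Wigner strings. These are a standard example of strongly incompatible observables~\cite{WW}. For real $\boldsymbol y$ they satisfy $(\boldsymbol y\cdot\boldsymbol\gamma)^2=|\boldsymbol y|^2\openone$. We take $b$ orthogonal sectors of dimension $D$, with total probability $p\in(0,1]$, and an extra level $|0\rangle$ that carries no information:
\be
\omega_\bt=(1-p)|0\rangle\langle0|\oplus{p\over b}\bigoplus_{\beta=1}^b{\openone+\bt_\beta\cdot\boldsymbol\gamma\over D}.
\label{family}
\ee
The $qb$ parameters $\theta_{\beta i}$ range over $[0,2a]$, with $a\le1/(4\sqrt q)$, so that $|\bt_\beta|\le1/2$.

A block of $k$ copies contains on average $kp/b$ copies in each sector, and this limits the gain from joint measurements. In Appendix~\ref{fisher} we show that the Fisher information matrix of the whole record of any $k$-copy strategy satisfies
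\be
\tr\boldsymbol F(\bt)\le4Nps,\qquad s\equiv\min\{q,\,1+kp/b\}.
\label{trF}
\ee

Give each $\theta_{\beta i}$ independently the density $a^{-1}\sin^2(\pi\theta/2a)$. It vanishes at the endpoints and has Fisher information $\pi^2/a^2$. The multivariate van Trees inequality~\cite{GL} states that every estimator $\hat\bt$ obeys
\be
\mean{|\hat\bt-\bt|^2}\ge{(qb)^2\over\mean{\tr\boldsymbol F}+qb\,\pi^2/a^2}.
\label{vT}
\ee
If $Npsa^2\le qb$, the right-hand side is at least $qba^2/14$.

An arbitrary estimate of the state can be replaced by the nearest member $\omega_{\hat\bt}$ of the family, which at most doubles its distance to the true state. For two members, with $\boldsymbol\delta=\hat\bt-\bt$ and hence $|\boldsymbol\delta_\beta|\le2a\sqrt q$, we have
\begin{align}
\|\omega_{\hat\bt}-\omega_\bt\|_1&={p\over b}\sum_\beta|\boldsymbol\delta_\beta|\ge{p\,|\boldsymbol\delta|^2\over2ab\sqrt q},\\
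d^2(\omega_{\hat\bt},\omega_\bt)&\ge{p\over4b}\,|\boldsymbol\delta|^2 .
\end{align}
The second line follows by applying~(\ref{order}) within each sector. We average both lines, and square the first using Jensen's inequality. This proves the following.

\begin{lemma}\label{lem2}
If $a^2\le\min\{1/(16q),\,qb/(Nps)\}$, every $k$-copy strategy on $N$ copies of the family~(\ref{family}) has worst-case mean square error $\gtrsim p^2qa^2$ in trace norm and $\gtrsim pqa^2$ in Bures distance.
\end{lemma}

\subsection{Identifiable mixtures}

Let $1\le q\le M/2$ and $b=\lfloor M/2q\rfloor$, so that $qb\ge M/4$ and $(q+1)b\le M$. With $\gamma_0=0$, define the components
\be
\rho_{\beta i}=(1-p)|0\rangle\langle0|\oplus p\,{\openone+\gamma_i\over D},\qquad0\le i\le q,
\ee
where the second term lies in sector $\beta$. We complete the list to $M$ states with pure states on further orthogonal levels. The components are linearly independent.

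The weights $\lambda_{\beta i}=\theta_{\beta i}/b$ for $i\ge1$ and $\lambda_{\beta0}=(1-\sum_i\theta_{\beta i})/b$ reproduce~(\ref{family}). They are nonnegative if $a\le1/(4q)$. This restriction, stronger than the one needed for $\omega_\bt$ to be a state, is the source of the rate $\sqrt{M/N}$. We take $a^2=\min\{1/(16q^2),qb/(Nps)\}$. Since $q/s\ge1$ and $q/s\ge\frac12\min\{q,qb/kp\}$,
\be
pqa^2\gtrsim\min\left\{{p\over q},\;{M\over N}\max\Big[1,\min\Big(q,{M\over kp}\Big)\Big]\right\}.
\label{master}
\ee
For $N<M$, the choice $p=q=1$ shows that both errors are $\gtrsim1$. Let then $N\ge M$. For any real $x\in[1,M+1]$ we may take $q=\lfloor\min(x,M/2)\rfloor$, which satisfies $x/6\le q\le x$.

For the trace norm, choose $p=1$ and $x=\min\{\sqrt{N/M},1+M/k\}$. Then $1/q\ge xM/N$, and the maximum in~(\ref{master}) is at least $q/2$. Lemma~\ref{lem2} gives $T_k\gtrsim xM/N$, which is the lower bound in~(\ref{T}). By~(\ref{order}), it implies those in~(\ref{B1}) and~(\ref{BN}).

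For the Bures distance, choose $x=x_{1/3}$ and $p=x^2M/N\le1$. Then $p/q\ge xM/N$ and $M/(kp)=N/(kx^2)\ge x$. Hence $B_k\gtrsim xM/N$, which completes the proof of Theorem~\ref{th1}.

The same example applies to the error in the weights, which was the figure of merit in Ref.~\cite{dV}. Take $p=b=1$, $q=M-1$ and $a=1/(4q)$, so that the $\theta_i$ are the independent weights, and keep the above prior. By~(\ref{trF}) and~(\ref{vT}), local strategies estimate them with error at least $q^2/(8N)+o(1/N)$ as $N\to\infty$. By~(\ref{two}), with $X_i=\gamma_i$, a collective measurement achieves $2q/N$. The asymptotic ratio is at least $(M-1)/16$.

\subsection{Unidentifiable mixtures}

When only the dimension $m$ is limited, we take $b=1$ and $q=m$, and use as components the $2^m$ states~(\ref{family}) at the corners of the cube. We can then afford $a^2=\min\{1/(16m),m/(Nps)\}$, for which
\be
pqa^2\asymp\min\left\{p,\,{m^2\over Ns}\right\}.
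\ee
For the trace norm, take $p=1$ and note that $1/s\ge(1/m+1/k)/4$. Lemma~\ref{lem2} gives the lower bound in~(\ref{Ts}). For the Bures distance, take $p=\min\{1,m/\sqrt{kN}\}$. Then
\be
{m^2\over Ns}\ge{m^2\over N(1+kp)}\ge{1\over2}\min\left\{{m^2\over N},{m\over\sqrt{kN}}\right\},
\ee
which gives the lower bound in~(\ref{Bs}). Theorem~\ref{th2} is proved.

\section{Conclusions}\label{sec6}

We have determined, up to absolute constants, the worst-case trace norm error in estimating a quantum finite mixture, for any number of components, copies and jointly measured copies. With adaptive local measurements it falls as $\sqrt{M/N}$ for $M\le N\le M^3$, and only afterwards as $M^2/N$. For the hardest mixtures, then, the $1/N$ law of asymptotic theory sets in long after useful estimates become available. Blocks of $k$ copies give no improvement in order while $N\le M^3/k^2$.

The square-root regime rests on a property particular to mixtures. The derivatives of $\ln\rho_\bl$ with respect to the weights are positive and, once weighted, form a measurement. This gives an explicit local strategy, which also works when the source is not a mixture of the assumed components.

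Fidelity is more demanding than trace norm, because it is sensitive to rare sectors of which a small block seldom contains two copies. For mixtures that span $m$ dimensions and $N\ge m$, dividing the copies into $n=N/k$ blocks multiplies the worst-case infidelity by a factor of order $\min\{\sqrt n,m,N/m\}$. For $M$-component mixtures, Eq.~(\ref{Bk}) leads to the same qualitative conclusion. If $B_k\le CM/N$, with $M$ and $N/M$ sufficiently large in terms of $C$, then $k\gtrsim N/C^3$.

We have not determined the exponent of $N/k$ in Eq.~(\ref{Bk}), which lies between $1/3$ and $1/2$. Our block strategies also rely on a minimax argument, and we make no claim about their computational cost. Finally, it would be useful to know whether the rate $\sqrt{M/N}$ can be reached without adaptivity.

\appendix

\section{Proof of inequality~(\ref{boot})}\label{bures}

By the theorem of Fuchs and Caves~\cite{FC}, $d^2$ is the maximum over POVMs of $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, where $p_j$ and $q_j$ are the outcome probabilities of the two states. Let $\{E_j\}$ attain the maximum for $\tau$ and $\sigma'$, and write $d=d(\tau,\sigma')$ and $s_j=\tr\,\sigma E_j$. Define
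\be
A=\sum_jc_jE_j,\qquad c_j={\sqrt{p_j}-\sqrt{q_j}\over\sqrt{p_j}+\sqrt{q_j}},
\ee
with $c_j=0$ if $p_j=q_j=0$. Then $|c_j|\le1$, $\tr A(\tau-\sigma')=d^2$ and $\sum_jp_jc_j^2\le d^2$. Also $A^2\le\sum_jc_j^2E_j$, since $\sum_j(c_j-A)E_j(c_j-A)\ge0$. By the triangle inequality,
\begin{align}
\sqrt{\tr\,\sigma A^2}&\le\Big[\sum_jp_jc_j^2\Big]^{1/2}+\Big[\sum_j(\sqrt{s_j}-\sqrt{p_j})^2\Big]^{1/2}\nonumber\\
&\le d+d(\tau,\sigma).
\end{align}
With $y=\|\tau-\sigma'\|_\sigma$, Eq.~(\ref{CS}) gives $d^2\le yd+y\,d(\tau,\sigma)$. Using $yd\le(y^2+d^2)/2$ we arrive at~(\ref{boot}).

\section{Measurement with Gaussian pointers}\label{pointer}

Here we prove the third bound of Lemma~\ref{lem1}. By rescaling we may assume $w=1$. If $N<2k$, Eq.~(\ref{two}) already gives an error of at most $2/k\le4/N$. So let $n=\lfloor N/k\rfloor\ge2$. We measure the first block with the POVM~(\ref{povm}) and call $\omega=\tau_\chi$ the resulting guess.

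The other blocks are coupled to Gaussian pointers, in the manner of Arthurs and Kelly~\cite{AK}; see~\cite{aziz} for recent collective versions. We compensate the back-action with ancillas in the complex conjugate state $\omega^*$, an idea related to Ref.~\cite{MM}.

\subsection{The observables that are measured}

For $m$-tuples of Hermitian operators we use the norm $\|\bX\|=\|\sum_iX_i^2\|^{1/2}$. Let $\|\bX\|\le1$. Let $\bk\in\mathbb R^m$ have independent centered Gaussian entries of variance $1/16$, and write $\mathbb E$ for the average over $\bk$. Define $V_s=\exp(-is\,\bk\cdot\bX)$ and
\be
Y_i(\bk)=iV_1^\dagger{\partial V_1\over\partial\kappa_i}=\int_0^1ds\,V_s^\dagger X_iV_s,\quad\bar Y_i=\mathbb E\,Y_i(\bk).
\ee
Operator convexity of the square gives $\sum_iY_i(\bk)^2\le\openone$. We claim that
\be
\|\bX-\bY\|\le1/4 .
\label{bias}
\ee
Put $Z=V_s-\openone$, so that $\mathbb E\,Z^\dagger Z\le s^2\,\mathbb E(\bk\cdot\bX)^2\le s^2/16$ and
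\be
V_s^\dagger X_iV_s-X_i=Z^\dagger X_iV_s+X_iZ .
\ee
For unit vectors $\phi$ and $\psi$, the Cauchy-Schwarz inequality gives $|\mathbb E\langle Z\phi|X_iV_s\psi\rangle|^2\le(s^2/16)\,\mathbb E\|X_iV_s\psi\|^2$. Maximizing over $\phi$ for each $i$ and summing, we get $\sum_i\|\mathbb E\,Z^\dagger X_iV_s\psi\|^2\le s^2/16$. Similarly, $\sum_i\|\mathbb E\,X_iZ\psi\|^2\le\mathbb E\|Z\psi\|^2\le s^2/16$. The tuple $\mathbb E\,V_s^\dagger\bX V_s-\bX$ thus has norm at most $s/2$, and integration over $s$ gives~(\ref{bias}).

\subsection{One block}

Prepare $m$ pointers in the momentum wave function $\varphi(\bk)$, the positive square root of the above Gaussian density. Add $k$ ancillas in the state $\omega^*$. Apply the unitary $V_1^{\otimes k}\otimes(V_1^*)^{\otimes k}$, controlled by $\bk$, to the copies and the ancillas. Then measure the commuting positions $i\partial/\partial\kappa_i$, with outcomes $z_i$. Altogether this is a POVM on $k$ copies.

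In the Heisenberg picture the $i$th position becomes $i\partial/\partial\kappa_i+C_i(\bk)$, where
\be
C_i(\bk)=\sum_{\rm copies}Y_i(\bk)-\sum_{\rm ancillas}Y_i(\bk)^* .
\ee
At fixed $\bk$, $\tau$ and $\omega$, the operator $C_i$ has mean $k\,\tr(\tau-\omega)Y_i(\bk)$, and the variances of the $C_i$ add up to at most $2k$. Since $\varphi$ is real, the initial position has zero mean and its cross term with $C_i$ vanishes. Its variance is $\int(\partial_i\varphi)^2=4$. Given $\tau$ and $\omega$, we therefore have
\begin{align}
\mean{z_i/k}&=\tr(\tau-\omega)\bar Y_i,\\
\mean{|\boldsymbol z/k|^2}&\le{4m\over k^2}+{2\over k}+\mathbb E\sum_i[\tr(\tau-\omega)Y_i(\bk)]^2 .
\label{second}
\end{align}
The $Y_i(\bk)$ depend on neither $\tau$ nor $\omega$. We can thus apply~(\ref{two}) for each $\bk$, and the last term averages to at most $2/k$ over $\tau$ and $\omega$. The right-hand side of~(\ref{second}) averages to at most $4(1+m/k)/k$.

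\subsection{Removing the bias}

Define $\bX^{(0)}=\bX$ and $\bX^{(l+1)}=4(\bX^{(l)}-\bY^{(l)})$, where $\bY^{(l)}$ is built from $\bX^{(l)}$ as above. By~(\ref{bias}) all the $\bX^{(l)}$ have norm at most one, and $\bX=\sum_{l\ge0}4^{-l}\bY^{(l)}$.

For each of the $n-1$ remaining blocks, draw $l$ with probability $2^{-l-1}$, perform the pointer measurement for $\bX^{(l)}$, and record $\boldsymbol\zeta=2^{1-l}\boldsymbol z/k$. Given $\tau$ and $\omega$, these records are independent, with mean $\tr(\tau-\omega)\bX$. Their second moment, averaged over $\tau$ and $\omega$, is at most
\be
\sum_{l\ge0}{2\over8^l}\cdot{4\over k}\Big(1+{m\over k}\Big)\le{10\over k}\Big(1+{m\over k}\Big).
\ee
We estimate $\tr\,\tau\bX$ by $\tr\,\omega\bX$ plus the sample mean of the records. Since $k(n-1)\ge N/3$, the error is at most $30(1+m/k)/N$.

\section{Proof of the bound~(\ref{trF})}\label{fisher}

Consider one POVM on $j\le k$ copies of~(\ref{family}). The states are block diagonal, so we may first measure the sector of each copy without changing the statistics. Recording the sectors can only increase the Fisher information, and their distribution does not depend on $\bt$. Let $j_\beta$ copies fall in sector $\beta$, and let $\Omega$ be the product state conditioned on the sectors. Each $j_\beta$ is binomial with parameters $j$ and $p/b$.

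For a unit vector $\boldsymbol y\in\mathbb R^q$ we have $\pm\boldsymbol y\cdot\boldsymbol\gamma\le\openone\le2(\openone+\bt_\beta\cdot\boldsymbol\gamma)$. Hence $\pm\boldsymbol y\cdot\nabla_{\bt_\beta}\Omega\le2j_\beta\Omega$. For every outcome, the gradient of the log-likelihood with respect to $\bt_\beta$ therefore has length at most $2j_\beta$. It follows that
\be
\tr\boldsymbol F\le4\sum_\beta\mean{j_\beta^2}\le4jp\,(1+kp/b).
\ee
Alternatively, the state $\sigma=(\openone+\bt_\beta\cdot\boldsymbol\gamma)/D$ has all its eigenvalues at least $1/(2D)$, so $\|\gamma_i/D\|_\sigma^2\le2D\,\tr(\gamma_i/D)^2=2$. The Fisher information is bounded by the quantum Fisher information~\cite{BC}, which is additive over copies. Each parameter of sector $\beta$ thus contributes at most $2j_\beta$, and $\tr\boldsymbol F\le2jpq$. Together the two bounds give $\tr\boldsymbol F\le4jps$.

For an adaptive strategy, the gradient of the log-likelihood is a sum over rounds of terms with zero mean given the past. The Fisher information is then the average of the sum of the conditional Fisher informations of the rounds. The block sizes add up to at most $N$, which proves~(\ref{trF}).

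\end{document}
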